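# A Runge Phenomenon in Taylor-Series-Based I-DREM Estimation with Multisine Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider a scalar linear regression with $n\ge2$ band-limited time-varying parameters. Its regressor is persistently exciting and has exactly $n$ spectral lines, with smallest gap $\Delta$. Taylor-series-based estimators, I-DREM among them, replace the parameters by polynomials of degree $p$ over a window of width $T$. We ask whether the resulting least-squares estimate becomes exact as $p\to\infty$ when there is no disturbance. For two families of tunings the exact critical bandwidth is found. Below it the error decays geometrically. Above it the error for some sinusoidal parameter grows geometrically along a sequence of orders. If $T=o(p)$, in particular for a fixed or shrinking window, the critical bandwidth depends neither on the window nor on the forgetting factor. It is then asymptotic to $2^{-n}\sqrt{2n/\pi}\,\Delta$ for equally spaced lines, and for a given highest frequency it is largest when the lines are Chebyshev nodes. If instead the forgetting factor is $\Delta/4$ and $T\ge58(p+1)/\Delta$, it exceeds $\Delta/8$ for every $n$ and every placement of the lines. No estimator can be exact at bandwidth $\Delta/2$.

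*Keywords*: time-varying parameters, I-DREM, Taylor series, exponential forgetting, Runge phenomenon, lemniscate.

## 1. INTRODUCTION

The parameters of a real plant drift, whereas classical identification laws are designed for constant ones. A common remedy is to expand the parameters into a Taylor series over a time window and to identify the coefficients. Such laws were developed by Zhu and Pagilla (2006) and Na et al. (2015). Glushchenko and Lastochkin (2021) combined the first-order expansion with an integral filter with forgetting and with the mixing step of Aranovskiy et al. (2016). Their I-DREM law extracts the constant term of the expansion without estimating the other terms.

In this group of methods, the order and the window width are regarded as two means of making the error small, since both control the Taylor remainder. However, a higher order or a narrower window also weakens the excitation of the extended regressor. A bound derived for a fixed order and an assumed excitation level does not show which effect prevails. The statistical theory of local polynomial estimators, e.g. Kristensen and Lee (2019), also keeps the order fixed.

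A second group of methods comes from harmonic analysis of power signals. There the same fit is called the Taylor–Fourier transform (Platas-Garza and de la O Serna (2011)), and its filters are known to be maximally flat at the harmonics. Its discounted form goes back to Brown (1963). The closest result known to us for growing order is that of de la O Serna (2020). For a complete set of harmonics and a centered window of $p+1$ periods, the low-pass filter is the central Lagrange kernel, which tends to the ideal one. This concerns a single noncausal tuning, and no divergence threshold appears in it.

The aim of this research is to find out *when raising the order makes the I-DREM estimate exact*. We consider regressors with as many spectral lines as there are parameters, which is the least number that allows persistent excitation. For them we obtain the exact convergence threshold for all windows $T=o(p)$ with arbitrary forgetting. For equally spaced lines it is exponentially small in $n$. We also obtain the exact threshold for a fixed forgetting factor and windows longer than an explicit multiple of $p$. It has a sharp lower bound that does not depend on $n$. To our knowledge, neither threshold has been obtained before.

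Several tools are classical: Hermite's remainder formula, convergence on lemniscates, and the link between least squares and rational interpolation (Walsh (1969)). The contrast between equally spaced and Chebyshev nodes is the one familiar from the example of Runge (1901). Here it occurs along the frequency axis, with the spectral lines as nodes. The main new step is Proposition 1, part 4. It shows that a window of width $o(p)$ changes the integrand of Hermite's formula only by a subexponential factor without zeros.

Section 2 states the problem, Section 3 contains the results, and Section 4 gives examples. The proofs are in the appendices.

*1.1 Preliminaries*

Throughout, $i$ is the imaginary unit, $e_\xi(s)=e^{i\xi s}$, $\delta_{kj}$ is the Kronecker symbol, and $m=p+1$. The letter $K$ denotes constants that do not depend on $p$ or on time. For real $\lambda_1<\dots<\lambda_n$, $n\ge2$, and $0<\beta<\infty$, let

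$$\Delta=\min_k(\lambda_{k+1}-\lambda_k),\quad q(z)=\prod_{k=1}^n(z-\lambda_k),\quad R_\beta(z)=\frac{q(z)}{q(z+i\beta)},\quad R_\infty=q. \tag{1}$$

**Definition 1.** *For $0<\beta\le\infty$, the critical level and the lemniscate width are*

$$\begin{aligned}\rho_\beta&=\min\{|R_\beta(z)|:\ z\in\mathbb C,\ R_\beta'(z)=0\},\\ \nu_\beta&=\min\{|\xi-\lambda_k|:\ 1\le k\le n,\ \xi\in\mathbb R,\ |R_\beta(\xi)|\ge\rho_\beta\}.\end{aligned} \tag{2}$$

## 2. PROBLEM STATEMENT

Consider the regression

$$y(t)=\Theta^\top(t)\omega(t)+d(t), \tag{3}$$

where $y\in\mathbb R$ and $\omega\in\mathbb R^n$ are measured, and $\Theta\in\mathbb R^n$ and $d$ are unknown.

***Assumption 1.*** *$\omega(t)=\sum_{k=1}^nc_ke^{i\lambda_kt}$ with linearly independent $c_k\in\mathbb C^n$.*

***Assumption 2.*** *$\Theta(t)=\int_{[-\nu,\nu]}e^{i\eta t}dM(\eta)$, where the vector measure $M$ has total variation at most $\Theta_{max}$.*

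***Assumption 3.*** *The disturbance is measurable and $|d|\le d_{max}$.*

As $\omega$ is real, its lines are symmetric about zero, and every symmetric set of lines can occur. Assumption 2 covers finite sums of sinusoids with frequencies up to $\nu$.

Let $t_0$ be the start of a window, $T\in(0,\infty]$ its width and $\beta\ge0$ the forgetting factor, with $\beta>0$ if $T=\infty$. The I-DREM procedure of order $p$ is

$$\begin{gathered}\overline\omega(s)=[1,s,\dots,s^p]^\top\otimes\omega(t_0+s),\\ \omega_f=\int_0^Te^{-\beta s}\,\overline\omega\,\overline\omega^\top ds,\qquad y_f=\int_0^Te^{-\beta s}\,\overline\omega\,y(t_0+s)\,ds,\\ \Omega=\det\omega_f,\qquad\Upsilon=[I_{n\times n},\,0]\operatorname{adj}\{\omega_f\}y_f,\qquad\hat\Theta_p(t_0)=\Upsilon/\Omega.\end{gathered} \tag{4}$$

The functions $s^le^{i\lambda_ks}$ are linearly independent on every interval, so $\Omega>0$ for all $p$ and $T$. In its excited mode, the law of Glushchenko and Lastochkin (2021) is a first-order filter driven by the running value of $\Upsilon/\Omega$ with $p=1$. We study this ratio at the end of the window, and its error $\tilde\Theta_p(t_0)=\hat\Theta_p(t_0)-\Theta(t_0)$.

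**Definition 2.** *A tuning $(T_p,\beta_p)_{p\ge1}$ has critical bandwidth $\nu^*$ if the following holds for $d=0$:*

1) *for each $\nu<\nu^*$ there are $K$ and $\theta<1$ such that $\|\tilde\Theta_p(t_0)\|\le K\theta^p\Theta_{max}$ for all $p$, all $t_0$ and all admissible $\Theta$;*

2) *for each $\nu>\nu^*$ and each $t_0$ there is a parameter vector, whose only nonzero entry is $\cos\eta t$ or $\sin\eta t$ with $|\eta|\le\nu$, such that $\limsup_p\|\tilde\Theta_p(t_0)\|^{1/p}>1$.*

There are two goals: (**Goal 1**) to find the critical bandwidth for fixed and shrinking windows; (**Goal 2**) to find a tuning whose critical bandwidth, relative to $\Delta$, does not vanish as $n$ grows.

## 3. MAIN RESULT

*3.1 Frequency-domain form of the error*

Let $V$ be the space of functions $v(s)=\sum_kP_k(s)e^{i\lambda_ks}$ with complex polynomials $P_k$ of degree at most $p$, and put $\ell_kv=P_k(0)$. Let $\Pi$ be the orthogonal projection onto $V$ with respect to $\langle f,g\rangle=\int_0^Te^{-\beta s}f\bar g\,ds$. Formulas (4) solve the normal equations of this projection, so

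$$c_k^\top\hat\Theta_p(t_0)=e^{-i\lambda_kt_0}\,\ell_k\Pi\,y(t_0+\cdot).$$

Introduce the frequency responses and the error matrix

$$H_k(\xi)=\ell_k\Pi e_\xi,\qquad E_p(\eta)=\big[H_k(\lambda_j+\eta)-\delta_{kj}\big]_{k,j=1}^n. \tag{5}$$

Let $C$ be the matrix with rows $e^{i\lambda_kt_0}c_k^\top$. Its singular values are positive and do not depend on $t_0$. Substitution of (3) gives

$$C\,\tilde\Theta_p(t_0)=\int e^{i\eta t_0}E_p(\eta)\,C\,dM(\eta)+\big[\ell_k\Pi\,d(t_0+\cdot)\big]_{k=1}^n. \tag{6}$$

A tuning is said to have *short memory* if

$$\min\{T_p/p,\ 1/\beta_p\}\to0. \tag{7}$$

Every fixed or shrinking window satisfies (7), whatever the forgetting factor is.

**Proposition 1.** *For each real $\xi\notin\{\lambda_k\}$ there is a polynomial $a$ with $\deg a\le nm$ and $a(\xi)=1$ that has the following properties:*

1) *for every $k$,*

$$H_k(\xi)=\operatorname*{Res}_{z=\lambda_k}\frac{q^m(\xi)\,a(z)}{q^m(z)\,(\xi-z)}; \tag{8}$$

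2) *if $T=\infty$, then $a(z)=q^m(z+i\beta)/q^m(\xi+i\beta)$;*

3) *every zero $z_0$ of $a$ satisfies $|z_0-\xi|\ge\max\{1/T,\beta/2\}$;*

4) *under (7), for each $L$ there is $p_0$ such that $a$ has no zeros in $|z|\le L$ whenever $p\ge p_0$ and $|\xi|\le L$.*

*The proof is given in Appendix A.*

**Remark 1.** *If $p$ is fixed and $T\to0$, then $a\to1$ by part 3. By Hermite's formula, $H_k$ tends to the polynomial of degree less than $nm$ that equals $\delta_{kj}+O((\xi-\lambda_j)^m)$ at each $\lambda_j$. This polynomial is not constant, so $E_p(\eta)$ has a nonzero limit for all but finitely many $\eta$. Narrowing the window alone therefore leaves an error floor.*

*3.2 Critical bandwidth*

By (8), the error is governed by the level sets of the functions $R_\beta$.

**Proposition 2.** *For $0<\beta\le\infty$:*

1) *the set $\{|R_\beta|<\rho_\beta\}$ has $n$ components $G_k\ni\lambda_k$, each mapped conformally by $R_\beta$ onto the disc $|w|<\rho_\beta$, and $0<\nu_\beta\le\Delta/2$;*

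2) *for each $\nu>\nu_\beta$ there are $j$ and $\eta\in[-\nu,\nu]$ with $|R_\beta(\lambda_j+\eta)|>\rho_\beta$;*

3) *if $\beta<\infty$, then $e^{-\pi\beta/\Delta}\le\rho_\beta<1$.*

*The proof is given in Appendix B.*

**Theorem 1.** *Let Assumptions 1–3 hold.*

(a) *Every short-memory tuning has critical bandwidth $\nu_\infty$.*

(b) *If $\beta\in(0,\infty)$ is fixed and*

$$8(p+1)\left(\frac\pi\Delta+\frac1\beta\right)\le T_p\le\infty, \tag{9}$$

*then the critical bandwidth is $\nu_\beta$. Moreover, for $\nu<\nu_\beta$ and $0<\rho_1<\rho_\beta$ there are $K$ and $\theta<1$ such that*

$$\|\tilde\Theta_p(t_0)\|\le K\left(\theta^p\,\Theta_{max}+\rho_1^{-p}\,d_{max}\right). \tag{10}$$

*The proof is given in Appendix C.*

For small $d_{max}$, balancing the two terms of (10) gives an order proportional to $\ln(1/d_{max})$ and an error bounded by a positive power of $d_{max}$.

**Remark 2.** *The estimate (4) is available only at time $t_0+T$. If $t_0+s$ is replaced by $t_0-s$, it becomes an estimate of the current value $\Theta(t_0)$ from past data. Time reversal preserves Assumptions 1–3 and the set of lines, so all results hold for this version too. A long window then causes no delay.*

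*3.3 Dependence on the regressor spectrum*

**Theorem 2.** *For lines symmetric about zero, the widths (2) have the following properties.*

(a) *If the lines are equally spaced, then*

$$\nu_\infty=(1+o(1))\,2^{-n}\sqrt{2n/\pi}\;\Delta,\qquad n\to\infty. \tag{11}$$

(b) *For any placement of the lines,*

$$\nu_\infty\le\lambda_n\left(\sec\frac{\pi}{2n}-1\right), \tag{12}$$

*with equality when $\lambda_k$ is proportional to $-\cos\frac{(2k-1)\pi}{2n}$.*

(c) *For any placement of the lines and $0<\beta<\infty$,*

$$\nu_\beta\ge\frac{\beta}{\sqrt{e^{2\pi\beta/\Delta}-1}}. \tag{13}$$

*The right-hand side is the infimum of $\nu_\beta$ over all $n$ and all spectra with smallest gap $\Delta$.*

*The proof is given in Appendix D.*

Theorem 1(a), with (11) and (12), achieves **Goal 1**. Since $8(\pi+4)<58$ and $e^{\pi/2}-1<4$, Theorem 1(b) and (13) achieve **Goal 2**:

$$\beta=\Delta/4,\quad T_p\ge58(p+1)/\Delta\quad\Longrightarrow\quad\nu^*>\Delta/8. \tag{14}$$

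By (11), no tuning with $T_p=o(p)$ has such a guarantee.

**Remark 3.** *The bandwidth in (14) is within a factor of four of the usual aliasing limit. Let $\lambda_{k+1}-\lambda_k=\Delta$. Define a complex $\Theta$ by $c_k^\top\Theta=e^{i\Delta t/2}$, $c_{k+1}^\top\Theta=-e^{-i\Delta t/2}$ and $c_j^\top\Theta=0$ otherwise. It never vanishes, but its real and imaginary parts both give $y=0$. Hence no estimator is exact for $\nu\ge\Delta/2$.*

## 4. NUMERICAL EXAMPLE

The values below are evaluated from closed formulas. First, let

$$\omega=[\cos t,\ \sin t]^\top,\qquad\Theta=[\sin\nu t,\ \cos\nu t]^\top,\qquad d=0.$$

Then $y=\sin\xi t$ with $\xi=1+\nu$. Here $q=z^2-1$, $\rho_\infty=1$ and $\nu_\infty=\sqrt2-1$, while the aliasing limit is $1$. By Remark 1, as $T\to0$ the estimate of $\Theta_2(0)=1$ tends to the Hermite interpolant of $\operatorname{sign}\xi$ at $\pm1$:

$$\xi\sum_{l=0}^p\binom{2l}{l}\left(\frac{1-\xi^2}{4}\right)^l.$$

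Up to an affine change, this is the maximally flat polynomial of Herrmann (1971). The limiting errors on the two sides of the threshold are:

| | $p=1$ | $p=2$ | $p=4$ | $p=8$ |
|---|---|---|---|---|
| $\nu=0.25$ | −0.102 | 0.047 | 0.011 | 0.00085 |
| $\nu=0.6$ | −0.648 | 0.812 | 1.505 | 6.55 |

Second, let the lines be equally spaced. Equation (D1) gives the short-memory thresholds:

| $n$ | 2 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| $\nu_\infty/\Delta$ | 0.207 | 0.0811 | 0.0275 | 0.00239 | $3.4\cdot10^{-6}$ |

With the tuning (14), the critical bandwidth exceeds $0.125\Delta$ in every column.

## 5. CONCLUSION

For regressors with $n$ spectral lines, a smaller Taylor remainder does not imply a better estimate. With a fixed or shrinking window, raising the order is safe only below the bandwidth $\nu_\infty$, which is exponentially small in $n$ for equally spaced lines. A window that grows linearly with the order, together with the forgetting factor $\Delta/4$, removes this dependence on the dimension.

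Three cases are not covered: the boundary $\nu=\nu^*$, tunings outside Theorem 1 (such as $T_p$ proportional to $p$ with $\beta=0$), and regressors with more lines than parameters. The simulation example of Glushchenko and Lastochkin (2021) is of the last kind.

## REFERENCES

Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A. (2016). Parameters estimation via dynamic regressor extension and mixing. *American Control Conference*.

Brown, R.G. (1963). *Smoothing, Forecasting and Prediction of Discrete Time Series*. Prentice-Hall.

de la O Serna, J.A. (2020). Dynamic harmonic analysis with FIR filters designed with O-splines. *IEEE Trans. Circuits Syst. I*, 67(12).

Glushchenko, A. and Lastochkin, K. (2021). Robust time-varying parameters estimation based on I-DREM procedure. arXiv:2111.11716.

Herrmann, O. (1971). On the approximation problem in nonrecursive digital filter design. *IEEE Trans. Circuit Theory*, 18(3).

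Kristensen, D. and Lee, Y.J. (2019). Local polynomial estimation of time-varying parameters in nonlinear models. arXiv:1904.05209.

Na, J., Yang, J., Ren, X., and Guo, Y. (2015). Robust adaptive estimation of nonlinear system with time-varying parameters. *Int. J. Adapt. Control Signal Process.*, 29(8).

Platas-Garza, M.A. and de la O Serna, J.A. (2011). Dynamic harmonic analysis through Taylor–Fourier transform. *IEEE Trans. Instrum. Meas.*, 60(3).

Runge, C. (1901). Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten. *Z. Math. Phys.*, 46.

Walsh, J.L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. AMS.

Zhu, Y. and Pagilla, P.R. (2006). Adaptive estimation of time-varying parameters in linearly parametrized systems. *J. Dyn. Syst. Meas. Control*, 128(3).

## Appendix A. Proof of Proposition 1

Consider the formula

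$$f(s)=\frac1{2\pi i}\oint F(z)e^{izs}dz, \tag{A1}$$

where the contour surrounds all poles. By partial fractions, it is a bijection between the functions $F=A(z)/(q^m(z)(z-\xi))$ with $\deg A\le nm$ and the functions $f\in V+\mathbb Ce_\xi$. If $f=v+ce_\xi$ with $v\in V$, then $c=\operatorname{Res}_\xi F$ and $\ell_kv=\operatorname{Res}_{\lambda_k}F$. Also,

$$\int_0^\infty f(s)e^{-izs}ds=-iF(z),\qquad\operatorname{Im}z<0. \tag{A2}$$

Let $F$ correspond to the residual $r=e_\xi-\Pi e_\xi\ne0$. Then $\operatorname{Res}_\xi F=1$, so $A=q^m(\xi)\,a$ with $a(\xi)=1$. Moreover, $H_k(\xi)=-\operatorname{Res}_{\lambda_k}F$. This proves part 1.

If $T=\infty$, then by (A2) the condition $r\perp V$ means that $F$ vanishes to order $m$ at every point $\lambda_k-i\beta$. This determines $a$ and proves part 2.

Now let $a(z_0)=0$, and let $u$ correspond to $F/(z-z_0)$ in (A1). This quotient is $O(z^{-2})$ at infinity, so $u(0)=0$. With $D=-i\,d/ds$ we have $(D-z_0)u=r$ and $v:=(D-\xi)u\in V$. Thus $v-r=(z_0-\xi)u$ and $v\perp r$. In the norm of $\langle\cdot,\cdot\rangle$, it follows that

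$$|z_0-\xi|\,\|u\|\ge\|v\|,\qquad|z_0-\xi|\,|\langle u,r\rangle|=\|r\|^2. \tag{A3}$$

Since $u(s)=i\int_0^se^{i\xi(s-\tau)}v(\tau)d\tau$, Young's inequality gives

$$0<\|u\|\le\|v\|\int_0^Te^{-\beta s/2}ds\le\min\{T,2/\beta\}\,\|v\|.$$

Together with (A3), this proves part 3.

To prove part 4, take $L\ge\max_k|\lambda_k|$ and suppose that $|z_0|,|\xi|\le L$ for infinitely many $p$. For these $p$, part 3 gives $\beta\le4L$, so $T=o(p)$ by (7). Put $f=e^{-\beta s/2}r/\|r\|$ on $[0,T]$ and $f=0$ elsewhere. Let

$$\hat f(\zeta)=\int_0^Tf(s)e^{-i\zeta s}ds,\qquad w=z_0+i\beta/2,\qquad X=6L.$$

As $r\perp V$, the entire function $\hat f$ vanishes to order $m$ at the points $\mu_k=\lambda_k-i\beta/2$. Note that $|\mu_k|,|w|\le3L$.

On the circle $|\zeta|=5X$ we have $|\hat f|\le\sqrt Te^{5XT}$ and $|\zeta-\mu_k|\ge4X$. On $|\zeta|=X$ we have $|\zeta-\mu_k|\le2X$. The maximum principle for $\hat f/\prod_k(\zeta-\mu_k)^m$ gives

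$$|\hat f(\zeta)|\le2^{-nm}\sqrt T\,e^{5XT}\to0\quad\text{on }|\zeta|=X. \tag{A4}$$

The function $g(s)=i\int_0^se^{iw(s-\tau)}f(\tau)d\tau$ equals $e^{-\beta s/2}u/\|r\|$ on $[0,T]$. Parseval's identity for $e^{-cs}g$ and $e^{cs}f$, with $c>X$, yields

$$\frac{\langle u,r\rangle}{\|r\|^2}=\frac1{2\pi}\int_{\operatorname{Im}\zeta=-c}\frac{\hat f(\zeta)\,\overline{\hat f(\bar\zeta)}}{\zeta-w}\,d\zeta.$$

The numerator is entire and bounded in horizontal strips. So the line can be moved to the real axis with $[-X,X]$ replaced by the lower semicircle. On the new contour $|\zeta-w|\ge3L$. Its real portion contributes at most $1/(3L)$ by Plancherel's theorem, and the semicircle contributes $o(1)$ by (A4). But by (A3) the left-hand side has modulus $1/|z_0-\xi|\ge1/(2L)$. This contradiction proves part 4. ∎

## Appendix B. Proof of Proposition 2

Write $R=R_\beta$ and $\rho=\rho_\beta$. The polynomial $q$ has $n-1$ critical points $x_k\in(\lambda_k,\lambda_{k+1})$.

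For finite $\beta$, the map $R$ has degree $n$, has simple poles, and equals $1-in\beta/z+O(z^{-2})$ at infinity. Hence $R'$ has $2n-2$ finite zeros. None lies in the strip $-\beta\le\operatorname{Im}z\le0$. Indeed, the zeros of $R$ are simple, and at the other regular points of the strip

$$\operatorname{Im}\frac{R'}{R}=\sum_k\operatorname{Im}\left(\frac1{z-\lambda_k}-\frac1{z-\lambda_k+i\beta}\right)>0. \tag{B1}$$

We have $R(\bar z-i\beta)=1/\overline{R(z)}$, and $|R|<1$ exactly when $\operatorname{Im}z>-\beta/2$. So half of the critical points lie in this half-plane, and $\rho<1$.

*Part 1.* In both cases $\rho>0$, and $R$ is a proper unramified covering of degree $n$ over the disc $|w|<\rho$. The disc is simply connected, so the covering splits into $n$ conformal sheets $G_k$. Each segment $[\lambda_k,\lambda_{k+1}]$ joins two sheets and thus contains a point with $|R|\ge\rho$. Hence $0<\nu_\beta\le\Delta/2$.

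*Part 2.* Let $\xi_0$ attain the minimum $\delta=\nu_\beta$ in (2), so that $|R(\xi_0)|=\rho$. It suffices to show that the derivative of $\ln|R|$ along the real axis is nonzero at $\xi_0$. This derivative is

$$\sum_k\frac{\beta^2}{(\xi-\lambda_k)((\xi-\lambda_k)^2+\beta^2)},\qquad\text{or}\qquad\sum_k\frac1{\xi-\lambda_k}\quad\text{if }\beta=\infty.$$

It decreases strictly in every gap between the lines and has no zeros outside $[\lambda_1,\lambda_n]$.

Suppose it vanishes at $\xi_0$. Then $\xi_0$ is the strict maximum point of $|R|$ in some gap $(\lambda_k,\lambda_{k+1})$, so it lies on the boundaries of both $G_k$ and $G_{k+1}$. This forces $R'(\xi_0)=0$, since otherwise $\{|R|<\rho\}$ would meet a suitable neighborhood of $\xi_0$ in a connected set. For finite $\beta$ this contradicts (B1).

For $\beta=\infty$ we may assume, after a reflection, that $\xi_0=x_k=\lambda_k+\delta$. Then

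$$W(z)=\frac{q^2(z)+q^2(z-\delta)-\rho^2}{(z-x_k)^2}$$

is a polynomial of degree $2n-2$ with leading coefficient $2$. Consider the $2n-1$ points

$$\lambda_1<x_1<\dots<x_{k-1}<\lambda_k<x_k+\delta<\lambda_{k+1}+\delta<\dots<x_{n-1}+\delta<\lambda_n+\delta.$$

Since $|q(\lambda_j\pm\delta)|\le\rho\le|q(x_j)|$, the values of $W$ at these points are alternately $\le0$ and $\ge0$, and the last one is $\le0$. Every term of the divided difference of $W$ over these points is therefore nonpositive. But this divided difference equals the leading coefficient $2$, a contradiction.

*Part 3.* Put $\gamma=\pi\beta/\Delta$ and $z=x+iy$. Let $S$ be any set of lines at distance at least $\Delta/2$ from $x$. We claim that

$$\prod_{\lambda\in S}\left|\frac{z-\lambda}{z-\lambda+i\beta}\right|\ge e^{-\gamma}. \tag{B2}$$

For $y\le-\beta/2$ every factor is at least one. For $y>-\beta/2$ every factor is less than one and increases with $|x-\lambda|$. On each side of $x$, the successive distances are at least $(l+\frac12)\Delta$, $l=0,1,\dots$ So the product is at least

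$$\prod_{l\ge0}\frac{(l+\frac12)^2\Delta^2+y^2}{(l+\frac12)^2\Delta^2+(y+\beta)^2}=\frac{\cosh(\pi y/\Delta)}{\cosh(\pi(y+\beta)/\Delta)}\ge e^{-\gamma}.$$

By (B2), $|R|\ge e^{-\gamma}$ on the vertical line through the midpoint of each gap. Hence each component of $\{|R|<e^{-\gamma}\}$ contains at most one zero. On such a component $R$ is a proper map of degree one onto a disc, so it has no critical points there. Thus $\rho\ge e^{-\gamma}$. ∎

## Appendix C. Proof of Theorem 1

Let $(R,\rho,\nu^*)$ stand for $(q,\rho_\infty,\nu_\infty)$ in case (a) and for $(R_\beta,\rho_\beta,\nu_\beta)$ in case (b). We prove two statements:

$$\sup_{|\eta|\le\nu}\|E_p(\eta)\|\le K\theta^p\ \text{ with }\theta<1,\quad\text{if }\nu<\nu^*; \tag{C1}$$

$$\limsup_p\max_k|H_k(\xi)|^{1/p}>1,\quad\text{if }\xi\in\mathbb R\text{ and }|R(\xi)|>\rho. \tag{C2}$$

By (6), (C1) gives item 1 of Definition 2. For $\nu>\nu^*$, Proposition 2 and (C2) provide $\eta\in[-\nu,\nu]$ for which some column of $C^{-1}E_p(\eta)C$ grows geometrically along a subsequence. Up to a unimodular factor, this column is the error for the complex parameter whose only nonzero entry is $e^{i\eta t}$. Its real or imaginary part then satisfies item 2.

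In case (a), $a(z)$ is a product of at most $nm$ factors $1-(z-\xi)/(z_l-\xi)$, where $z_l$ are its zeros. By Proposition 1, part 4, on any fixed disc and for large $p$,

$$a=e^{mh_p},\qquad h_p\text{ holomorphic},\qquad h_p\to0\text{ uniformly}. \tag{C3}$$

This holds uniformly for bounded $\xi$. In case (b) we first take $T=\infty$ and put $h_p=0$. In both cases, the function in (8) becomes

$$\Psi(z)=\left(\frac{R(\xi)}{R(z)}\right)^m\frac{e^{mh_p(z)}}{\xi-z},\qquad\operatorname{Res}_\xi\Psi=-1.$$

*Step 1: proof of (C1).* Choose $\rho_1$ with

$$\rho_0:=\max_{j,\,|\eta|\le\nu}|R(\lambda_j+\eta)|<\rho_1<\rho,$$

and let $\Gamma_k=\{z\in G_k:|R(z)|=\rho_1\}$. This curve surrounds the segment $[\lambda_j-\nu,\lambda_j+\nu]$ if $j=k$, and leaves it outside otherwise. For $\xi=\lambda_j+\eta$ with $0<|\eta|\le\nu$,

$$|H_k(\xi)-\delta_{kj}|=\left|\frac1{2\pi i}\oint_{\Gamma_k}\Psi\,dz\right|\le K(\rho_0/\rho_1)^me^{o(m)},$$

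uniformly in $\eta$. Also $E_p(0)=0$. This proves (C1).

*Step 2: proof of (C2) in case (a).* Let $x=x_k$ be a critical point with $|q(x)|=\rho$. Let $\Gamma$ be the boundary of the left half of a disc centered at $x$. Take the disc so large that its interior contains $\xi$ and all $\lambda_j$, and that $|q|\ge2\rho$ on its boundary. As $\xi\ne x$, the integral $I_p=\frac1{2\pi i}\oint_\Gamma\Psi\,dz$ differs from $\sum_{j\le k}H_j(\xi)$ by at most one.

Since $|q(x+iy)|^2=\prod_j((x-\lambda_j)^2+y^2)$, the point $x$ is the only minimum point of $|q|$ on $\Gamma$. Near $x$, put $\phi_p=h_p-\ln(q/q(x))$. By (C3), $\phi_p$ converges uniformly to a function $\phi$ with

$$\phi(x)=\phi'(x)=0,\qquad\phi''(x)=\sigma:=\sum_j(x-\lambda_j)^{-2}>0.$$

By Hurwitz's theorem, $\phi_p'$ has a zero $\zeta_p\to x$. Translate $\Gamma$ by $\zeta_p-x$. For large $p$ no pole is crossed. For a small fixed $\varepsilon$ and $|y|\le\varepsilon$, we have, uniformly in large $p$,

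$$\phi_p(\zeta_p+iy)-\phi_p(\zeta_p)=-\tfrac12\phi_p''(\zeta_p)y^2+O(|y|^3),$$

and the real part of this expression is at most $-\sigma y^2/4$. The substitution $y=t/\sqrt m$ and dominated convergence give

$$\sqrt m\,e^{-m\phi_p(\zeta_p)}\int_{-\varepsilon}^{\varepsilon}\frac{e^{m\phi_p(\zeta_p+iy)}}{\xi-\zeta_p-iy}\,dy\to\frac{\sqrt{2\pi/\sigma}}{\xi-x}\ne0.$$

On the rest of the contour, $|e^{h_p}q(x)/q|\le e^{-c}$ for some $c>0$. As $\phi_p(\zeta_p)\to0$, that part is negligible. Hence $|I_p|^{1/m}\to|q(\xi)|/\rho>1$, which completes case (a).

*Step 3: proof of (C2) for $T=\infty$.* Let $z_k(w)$, $|w|<\rho$, be the inverse of $R$ on $G_k$. The change of variable $w=R(z)$ in (8) gives $H_k(\xi)=R^m(\xi)\,b_{k,p}$, where

$$\frac{z_k'(w)}{\xi-z_k(w)}=\sum_{l\ge0}b_{k,l}w^l.$$

Suppose all $n$ series converge in a disc of radius larger than $\rho$. Integration and exponentiation extend every $z_k$ holomorphically to that disc. The identities

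$$R(z_k(w))=w,\qquad q(z)-w\,q(z+i\beta)=(1-w)\prod_k(z-z_k(w))$$

persist there. Take a critical point $z_*$ such that $w_*=R(z_*)$ has modulus $\rho<1$. By the second identity, $z_*=z_k(w_*)$ for some $k$. Differentiating the first gives $R'(z_*)z_k'(w_*)=1$, which is impossible.

By the Cauchy–Hadamard formula, $\limsup_p\max_k|b_{k,p}|^{1/p}\ge1/\rho$, and (C2) follows.

*Step 4: finite windows and the disturbance in case (b).* In this step $\|f\|^2=\int_0^\infty e^{-\beta s}|f|^2ds$. Let $v\in V$ correspond to $F=A/q^m$, $\deg A<nm$, in (A1). By (A2) and Plancherel's theorem,

$$\int_0^\infty e^{-2cs}|v|^2ds=\frac1{2\pi}\int_{\mathbb R}|F(x-ic)|^2dx,\qquad c>0. \tag{C4}$$

The function $\Phi=FR^m=A(z)/q^m(z+i\beta)$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Im}z>-\beta/2$, on whose boundary $|R|=1$. Hence, for $y>-\beta/2$,

$$\frac1{2\pi}\int_{\mathbb R}|\Phi(x+iy)|^2dx\le\|v\|^2,\qquad|\Phi(x+iy)|\le\frac{\|v\|}{\sqrt{2y+\beta}}. \tag{C5}$$

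For any $\rho_1\in(0,\rho)$, the curve $\Gamma_k$ is a compact subset of this half-plane. Integrating $F=\Phi R^{-m}$ over it gives

$$|\ell_kv|\le K\rho_1^{-m}\|v\|. \tag{C6}$$

On the line $\operatorname{Im}z=-\beta/4$, each factor of $R$ has modulus at least $1/3$, and (B2) applies to all factors but at most one. So $|R|^{-1}\le3e^\gamma$ there. Now (C4) with $c=\beta/4$ and (C5) give

$$\int_T^\infty e^{-\beta s}|v|^2ds\le\epsilon^2\|v\|^2,\qquad\epsilon:=e^{-\beta T/4}(3e^\gamma)^m\le(3e^{-2-\gamma})^m\le(0.41\rho)^m. \tag{C7}$$

The last two inequalities use (9) and Proposition 2, part 3.

Let $|f|\le1$ on $[0,\infty)$, and let $\Pi_T$ and $\Pi_\infty$ be the projections for the two windows. Put $\tilde v=\Pi_Tf-\Pi_\infty f\in V$ and $r=f-\Pi_\infty f$, so that $\|r\|\le\beta^{-1/2}$. The two orthogonality conditions and (C7) give

$$(1-\epsilon^2)\|\tilde v\|^2\le\int_0^Te^{-\beta s}|\tilde v|^2ds=\int_0^Te^{-\beta s}r\,\overline{\tilde v}\,ds=-\int_T^\infty e^{-\beta s}r\,\overline{\tilde v}\,ds\le\epsilon\|r\|\,\|\tilde v\|.$$

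Thus $\|\tilde v\|\le2\epsilon\beta^{-1/2}$. Apply this to $f=e_\xi$ and use (C6) with $\rho_1=0.82\rho$. The responses $H_k(\xi)$ for the windows $T$ and $\infty$ then differ by at most $K2^{-m}$, uniformly in $\xi\in\mathbb R$. So (C1) and (C2) hold under (9).

The same estimate gives $\|\Pi_Td(t_0+\cdot)\|\le2\beta^{-1/2}d_{max}$. Together with (C6), (C1) and (6), this proves (10). ∎

## Appendix D. Proof of Theorem 2

*Part (a).* Scale to $\Delta=1$, so that $\lambda_k=k-\frac{n+1}2$. For every $j$,

$$|q(\lambda_j+\eta)|\le\prod_{l=1}^n(|l-j|+|\eta|)\le\prod_{l=0}^{n-1}(l+|\eta|)=q(\lambda_n+|\eta|).$$

Hence $\nu_\infty$ is the positive root of

$$\nu(\nu+1)\cdots(\nu+n-1)=\rho_\infty. \tag{D1}$$

By the reflection formula for the gamma function, on $[\lambda_1,\lambda_n]$

$$|q(x)|=\frac{|\sin\pi(x-\lambda_n)|}{\pi}\,\Gamma\!\left(\tfrac{n+1}2+x\right)\Gamma\!\left(\tfrac{n+1}2-x\right).$$

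The product of the gamma functions is even and log-convex, and it varies by a factor $1+O(1/n)$ on $[-1,1]$. Evaluate $|q|$ at the midpoint of each gap for a lower bound, and use a central gap for an upper bound. This gives

$$\rho_\infty=(1+O(1/n))\,\Gamma^2\!\left(\tfrac{n+1}2\right)/\pi.$$

By Stirling's formula, $\rho_\infty/(n-1)!\sim2^{-n}\sqrt{2n/\pi}$. By (D1), $\nu_\infty$ is at most $\rho_\infty/(n-1)!$, so $\prod_{l=1}^{n-1}(1+\nu_\infty/l)\to1$. Now (D1) gives (11).

*Part (b).* Scale the frequencies so that the point to the right of $\lambda_n$ where $q=\rho_\infty$ is $1$. Then $\nu_\infty\le1-\lambda_n$. At the points $-1,x_1,\dots,x_{n-1},1$, the polynomial $f=q/\rho_\infty$ has alternating signs and modulus at least one. So all complex solutions of $f(z)\in[-1,1]$ lie in $[-1,1]$.

We use the standard comparison of Green functions. Let $g(z)=\ln|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The continuous function $g(f(z))-ng(z)$ is bounded and harmonic outside $[-1,1]$, and it is nonnegative on $[-1,1]$. Hence it is nonnegative everywhere. Both of its terms vanish at $x\in(\lambda_n,1)$, and comparison of their normal derivatives gives

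$$\frac{f'(x)}{\sqrt{1-f^2(x)}}\ge\frac n{\sqrt{1-x^2}}.$$

Integration over $(\lambda_n,1)$ yields $\pi/2\ge n\arccos\lambda_n$. So $1\le\lambda_n\sec\frac\pi{2n}$, and (12) follows.

For the Chebyshev nodes, $f$ is the Chebyshev polynomial. Its zeros and the points where $|f|=1$ alternate in the sequence $\cos\frac{l\pi}{2n}$, $0\le l\le2n$. The shortest steps of this sequence are the end ones. Thus $\nu_\infty=1-\cos\frac\pi{2n}$, which is equality in (12).

*Part (c).* On the real axis every factor of $R_\beta$ has modulus less than one. So

$$|R_\beta(\lambda_j+\eta)|\le\frac{|\eta|}{\sqrt{\eta^2+\beta^2}}. \tag{D2}$$

If $|\eta|<\beta/\sqrt{e^{2\gamma}-1}$, the right-hand side is less than $e^{-\gamma}\le\rho_\beta$. This proves (13).

For sharpness, take the lines $l\Delta$, $|l|\le J$, together with $\pm J^2\Delta$, and let $J\to\infty$. At the line $J^2\Delta$, the left-hand side of (D2) tends to the right-hand side for each fixed $\eta$. It remains to show that $\limsup_J\rho_\beta\le e^{-\gamma}$.

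By the product formula for the sine,

$$R_\beta(z)\to\frac{\sin(\pi z/\Delta)}{\sin(\pi(z+i\beta)/\Delta)}$$

locally uniformly in $\operatorname{Im}z\ge0$. Consider the polygonal path through $0$, $iY$, $\Delta+iY$, $\Delta$. On its vertical sides the limit has modulus

$$\frac{\sinh(\pi y/\Delta)}{\sinh(\pi(y+\beta)/\Delta)}\le e^{-\gamma}.$$

On its top side the modulus is at most $\cosh(\pi Y/\Delta)/\sinh(\pi(Y+\beta)/\Delta)$, which tends to $e^{-\gamma}$ as $Y\to\infty$. The path joins two different sheets $G_k$, so the maximum of $|R_\beta|$ on it is at least $\rho_\beta$. Letting $J\to\infty$ and then $Y\to\infty$ completes the proof. ∎
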